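# Asymptotically Sharp Oversampling Threshold for Local Convergence of Iterative Amplitude Sampling Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delta-ramp encoder adds a ramp of slope $\alpha$ to a signal of bandwidth $\sigma$ and amplitude at most $A$, and records when the sum crosses equally spaced levels. The algorithm proposed for decoding these times, iterative amplitude sampling reconstruction (IASR), has been reported to outperform frame-based reconstruction near the Nyquist rate. In this paper, we determine how much oversampling IASR needs in the worst case over finite-energy signals. Let $\varepsilon=A\sigma/\alpha<1$. As $\varepsilon\to1$, the least oversampling ratio beyond which IASR is locally convergent for every such signal is asymptotic to $1/[(1-J_1(1))(1-\varepsilon)]\approx1.786/(1-\varepsilon)$, where $J_1$ is the Bessel function. At every fixed ratio, IASR is unstable at some signal once $\varepsilon$ is close enough to one. The Voronoi method, in contrast, needs a ratio of only $2.76$ for every $\varepsilon<1$. We also prove local convergence at all rates at or above Nyquist when $\varepsilon\le3/8$, and show that this fails when $\varepsilon>1/2$. Finally, for every slope and every such rate, there is a signal for which the first step from the zero initialization is undefined.

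## I. Introduction

Time encoding represents a signal by the instants at which certain events occur, and recovery from these instants is usually iterative. For bandlimited signals, the Voronoi method [1, Theorem 8.13] converges whenever the gaps between samples are uniformly smaller than the Nyquist period. Similar guarantees hold for asynchronous sigma-delta modulation [2] and for crossing-based encoders on shift-invariant spaces [3]. In the other direction, Thao and Rzepka [4] used a periodic sampling pattern to show that the iteration of [2] need not be a contraction even when the samples determine the signal.

Martínez-Nuevo, Lai, and Oppenheim [5] took a different approach for the delta-ramp encoder. They regard the crossing times as uniform samples of an inverse function. Their IASR algorithm, also studied in [6], [7], interpolates the residual of these samples, transforms it back to the time domain, and lowpass filters it. In simulations with bandlimited noise, IASR converged faster than the Voronoi method near the Nyquist rate and was less sensitive to the sampling density. We know of no earlier convergence theorem or counterexample for this algorithm.

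In this paper, we ask how far these observations can be turned into guarantees. We construct windowed tones at which IASR is unstable. We then prove a convergence theorem that matches them, including the leading constant, as the ramp slope decreases to its smallest admissible value.

Section II describes the iteration and Section III linearizes it. Section IV gives the threshold and compares it with the Voronoi method. Section V treats steeper ramps and the zero initialization. The proofs are in the appendices. They borrow two standard devices: localization by a quadratic partition of unity [8, Chapter 3], and Szegő's trace asymptotics for Toeplitz matrices [9].

We use the unitary Fourier transform $\hat v(\xi)=(2\pi)^{-1/2}\int v(t)e^{-i\xi t}dt$, and $\|\cdot\|$ is the $L^2$ norm. The space $H_b$ consists of the complex $L^2$ functions with spectrum in $[-b,b]$. We write $H=H_1$ and denote the orthogonal projection onto $H$ by $P$.

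## II. Delta-Ramp Encoding and the IASR Iteration

### A. The Encoder

Let $\Delta$ be the level spacing. Rescaling time and amplitude makes $\alpha=\sigma=1$ and leaves two parameters,

$$\varepsilon=\frac{A\sigma}{\alpha}\in(0,1),\qquad T=\frac{\sigma\Delta}{\alpha}.$$

The oversampling ratio is $\pi/T$, and we always assume $0<T\le\pi$.

Let $\mathcal B_\varepsilon$ be the class of entire functions of exponential type at most one that are real and bounded by $\varepsilon$ on $\mathbb R$. The source signals form the class $\mathcal F_\varepsilon=\mathcal B_\varepsilon\cap L^2$. We use the following classical facts [10, Chapter 11]. On the real line, every $f\in\mathcal B_\varepsilon$ satisfies

$$f^2+f'^2\le\varepsilon^2,\qquad |f^{(k)}|\le\varepsilon .\tag{1}$$

If $f'(s)=-\varepsilon$ for some real $s$, then $f(t)=-\varepsilon\sin(t-s)$. The class $\mathcal B_1$ is compact under locally uniform convergence in $\mathbb C$.

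Put $g(t)=t+f(t)$. The encoder outputs the times $t_n$ defined by $g(t_n)=nT$. Thus $t_n=nT-f(t_n)$.

### B. The Iteration

When $t+v(t)$ is an increasing bijection of $\mathbb R$, put $Mv=(\mathrm{id}+v)^{-1}-\mathrm{id}$. Both maps $M_\alpha$ and $M_{1/\alpha}$ of [5] become $M$ after rescaling. Let

$$Sv(u)=\sum_{n}v(nT)\operatorname{sinc}(u/T-n),\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x}.$$

IASR [5, Algorithm 1] is the iteration

$$f_{k+1}=\Phi(f_k),\qquad \Phi(p)=p+PMS(Mf-Mp),\tag{2}$$

on real functions in $H$. It uses $f$ only through $Mf(nT)=t_n-nT$, and $f$ is a fixed point.

We call $f$ *attracting* if there are $r,C>0$ and $q<1$ such that, whenever $\|f_0-f\|\le r$, all iterates are defined and $\|f_k-f\|\le Cq^k\|f_0-f\|$. This is what we mean by local convergence.

We call $f$ *unstable* if there is a closed ball about $f$ that the iterates leave for every starting point in the ball outside a closed nowhere dense set. An unstable signal is not attracting.

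## III. Linearization of the Iteration

For $f\in\mathcal B_\varepsilon$, define operators from $H$ to $\ell^2(\mathbb Z)$ by

$$(Uv)_n=\sqrt T\,v(nT),\qquad (V_fv)_n=\sqrt T\Big(\frac{v(t_n)}{g'(t_n)}-v(nT)\Big),$$

and put $K_f=U^*V_f$. By the sampling theorem, $U$ is an isometry. We write $\|\cdot\|_{(p)}$ for the Schatten norms, so that $\|\cdot\|_{(2)}$ is the Hilbert–Schmidt norm.

**Proposition 1.** *Let $f\in\mathcal F_\varepsilon$. Then $\|K_f\|_{(2)}\le C\|f\|/(1-\varepsilon)$ with an absolute constant $C$. For small $r$ and real $v,\tilde v\in H$ of norm at most $r$,*

$$\|\Phi(f+v)-\Phi(f+\tilde v)+K_f(v-\tilde v)\|\le C'r\|v-\tilde v\|,\tag{3}$$

*where $C'$ and the admissible range of $r$ depend only on $\varepsilon$ and $T$. The signal $f$ is attracting if the spectral radius of $K_f$ is less than one, and unstable if it is greater than one.*

The proof is in Appendix A.

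It is useful to express $K_f$ through the measure

$$\mu=\sum_n\frac{T}{g'(t_n)}\,\delta_{t_n}.\tag{4}$$

For $v,\phi\in H$ we have $\langle K_fv,\phi\rangle=Q_{f,\mu}(v,\phi)$, where

$$Q_{f,\mu}(v,\phi)=\int v\;\overline{\phi\circ g}\,d\mu-\int v\,\overline\phi\,dt.\tag{5}$$

Thus IASR implicitly gives the $n$th sample the weight $T/g'(t_n)$. Ordinarily this is close to the distance between neighboring samples. Where $g$ is almost flat, however, the weight can be about $T/(1-\varepsilon)$ even though the neighboring samples are very close. The iteration then overcorrects.

## IV. The Oversampling Threshold

Define

$$a=J_1(1)=0.44005\ldots,\qquad \beta_*=\frac{1-a}{2},\qquad \tau_*=2\pi\beta_*=1.7591\ldots$$

### A. Convergence

**Theorem 1.** *For every $0<\tau<\tau_*$ there are $\varepsilon_0<1$ and $q<1$ with the following property. If $\varepsilon_0\le\varepsilon<1$ and $T\le\tau(1-\varepsilon)$, there is $r>0$ such that*

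$$\|f_k-f\|\le2q^k\|f_0-f\|\qquad(k\ge0)$$

*for every $f\in\mathcal F_\varepsilon$ and every real $f_0\in H$ with $\|f_0-f\|\le r$.*

The proof, in Appendix B, shows that $K_f$ is a contraction in a norm that weights the frequency $\xi$ by $1/(\beta_*+a|\xi|)$. The same norm works for all signals.

### B. Instability

**Theorem 2.**

*(a) Let $\tau>\tau_*$. For every $\varepsilon$ sufficiently close to one, there is $T\le\tau(1-\varepsilon)$ for which $\mathcal F_\varepsilon$ contains an unstable signal.*

*(b) For every $\varepsilon$ sufficiently close to one and every $T\in[\frac52(1-\varepsilon),\pi]$, the class $\mathcal F_\varepsilon$ contains an unstable signal.*

The proof is in Appendix C.

Let $T_*(\varepsilon)$ be the supremum of the numbers $T_1\le\pi$ such that every signal in $\mathcal F_\varepsilon$ is attracting for every $T\le T_1$. Theorems 1 and 2(a) give

$$\lim_{\varepsilon\to1}\frac{T_*(\varepsilon)}{1-\varepsilon}=\pi\big(1-J_1(1)\big).\tag{6}$$

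In the original units, the critical level spacing is $(1.7591\ldots+o(1))(\alpha-A\sigma)/\sigma$.

All counterexamples in this paper are Schwartz functions with supremum strictly below $\varepsilon$. In the original units they are $(A/\varepsilon)f(\sigma t)$. They therefore also satisfy the decay bound $A/(1+t^2)$ assumed in [5] when $\sigma$ is large enough, with $\varepsilon$ and $T$ unchanged.

### C. Comparison with the Voronoi Method

The Voronoi method converges from the zero initialization if $\sup_n(t_{n+1}-t_n)<\pi$ [1, Theorem 8.13]. Since $t_n=nT-f(t_n)$, every gap is at most $T+2\varepsilon$. An oversampling ratio of $\pi/(\pi-2)<2.76$ is therefore sufficient for every $\varepsilon<1$. By Theorem 2(b), no finite ratio has this property for IASR, even locally.

The gap estimate $T/(1-\varepsilon)$ of [5] also guarantees convergence of the Voronoi method when $T<\pi(1-\varepsilon)$. Since $5/2<\pi$, this condition does not guarantee convergence of IASR. These are worst-case statements, and they do not conflict with the simulations for random inputs in [5].

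## V. Influence of the Ramp Slope and the Initialization

A sufficiently steep ramp removes the need for oversampling.

**Theorem 3.** *If $\varepsilon\le3/8$, every $f\in\mathcal F_\varepsilon$ is attracting for every $T\le\pi$. If $\varepsilon>1/2$, then $\mathcal F_\varepsilon$ contains an unstable signal for every $T>2\pi/3$ sufficiently close to $2\pi/3$.*

The proof is in Appendix D. Thus the least slope that gives local convergence at all rates at or above Nyquist lies between $2A\sigma$ and $\frac83A\sigma$.

The simulations in [5] start from $f_0=0$. The first step is then the bandlimited interpolation algorithm of [5], which inverts $u+SMf(u)$. No condition on $\varepsilon$ and $T$ alone ensures that this is possible.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ and $T\in(0,\pi]$, there is $f\in\mathcal F_\varepsilon$ for which $u+SMf(u)$ is not injective. For this signal, the first IASR step from $f_0=0$ is undefined.*

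The proof is in Appendix E. In particular, Theorems 1 and 3 cannot be strengthened to convergence from zero on all of $\mathcal F_\varepsilon$.

## VI. Conclusion

We found the worst-case oversampling threshold for local convergence of IASR, with its exact leading constant, as the ramp slope decreases to $A\sigma$. The threshold is unbounded, although the same time codes can be decoded by the Voronoi method at a fixed rate. The limitation therefore belongs to the algorithm rather than to the encoder.

Our compactness argument gives no numerical value for $\varepsilon_0$ in Theorem 1. The exact threshold at a fixed slope, including the transition between $\varepsilon=3/8$ and $\varepsilon=1/2$, remains open.

## Appendix A: Proof of Proposition 1

Put $v^\#(t)=\sup_{|s-t|\le1}(|v(s)|+|v'(s)|)$. The Sobolev inequality gives $v^\#(t)^2\le C\int_{t-1}^{t+1}(|v|^2+|v'|^2+|v''|^2)$. Hence, if $v\in H_b$ and a positive measure $\lambda$ gives mass at most $m$ to every unit interval,

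$$\sup v^\#\le C_b\|v\|,\qquad \int(v^\#)^2d\lambda\le C_b\,m\|v\|^2.\tag{7}$$

This applies to $dt$ and to $T\sum\delta_{nT}$ with an absolute $m$.

Since $|t_n-nT|=|f(t_n)|$,

$$|(V_fv)_n|\le\frac{\sqrt T\,f^\#(nT)\,v^\#(nT)}{1-\varepsilon}.$$

By (7), $V_f$ is bounded for $f\in\mathcal B_\varepsilon$. For $f\in\mathcal F_\varepsilon$, summing the squared norms of its rows gives the Hilbert–Schmidt bound.

*Step 1: the estimate (3).* Implied constants depend only on $\varepsilon$ and $T$. Put $d=v-\tilde v$. For small $r$, both $f+v$ and $f+\tilde v$ belong to $\mathcal F_{(1+\varepsilon)/2}$. Their crossing times $s_n,\tilde s_n$ lie within $1$ of $nT$ and within $O(r)$ of $t_n$. We have $(g+v)(\tilde s_n)-(g+v)(s_n)=d(\tilde s_n)$, so the mean value theorem gives

$$\tilde s_n-s_n=\frac{d(t_n)}{g'(t_n)}+O\big(r\,d^\#(nT)\big).$$

Let $\eta=S(Mf-M(f+v))$, define $\tilde\eta$ similarly, and put $\zeta=\eta-\tilde\eta$. The samples of $\zeta$ are $\tilde s_n-s_n$. By (7),

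$$\|\zeta\|=O(\|d\|),\qquad \|P\zeta-d-K_fd\|=O(r\|d\|).$$

Taking one perturbation to be zero shows that $\|\eta\|,\|\tilde\eta\|=O(r)$. These functions belong to $H_{\pi/T}$, so they and their derivatives are uniformly $O(r)$. Thus $z=M\eta$ and $\tilde z=M\tilde\eta$ are defined.

Subtracting the identities $z(u)=-\eta(u+z(u))$ and $\tilde z(u)=-\tilde\eta(u+\tilde z(u))$ gives

$$z(u)-\tilde z(u)=-\frac{\zeta(u+\tilde z(u))}{1+O(r)}=-\zeta(u)+O\big(r\,\zeta^\#(u)\big).$$

Since $\Phi(f+v)-\Phi(f+\tilde v)=d+P(z-\tilde z)$, estimate (3) follows from (7).

*Step 2: stability and instability.* If the spectral radius is less than one, $K_f$ is a strict contraction in an equivalent norm. Then (3) shows that $f$ is attracting.

If it exceeds one, we use the usual invariant-cone argument. Since $K_f$ is compact, the real functions in $H$ split into invariant subspaces $E_1\ne\{0\}$ and $E_2$, with an equivalent norm $|v|=\max(|v_1|,|v_2|)$ such that

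$$|K_fv_1|\ge\lambda_1|v_1|,\qquad |K_fv_2|\le\lambda_2|v_2|,\qquad 1<\lambda_2<\lambda_1.$$

Choose a closed ball about $f$ on which the remainder in (3) has Lipschitz constant $\gamma<(\lambda_1-\lambda_2)/2$ in this norm. Suppose the difference $d$ of two points of the ball satisfies $|d_2|\le|d_1|$. Then the difference of their images satisfies the same inequality, and its first component is at least $\lambda_1-\gamma>1$ times as large.

Consequently, two orbits that stay in the ball cannot initially differ by a nonzero element of $E_1$. The starting points of such orbits form a closed set with empty interior. $\square$

## Appendix B: Proof of Theorem 1

We first identify the possible limits of the forms (5). We then bound these limits and transfer the bound back to $K_f$.

To allow translations, in this appendix the levels may be $c+T\mathbb Z$ for any real $c$, with $\mu$ defined by (4). Translating $f$ and $\mu$ together only changes $c$.

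**Lemma 1.** *Let $f_j\in\mathcal B_{\varepsilon_j}$ have level spacings $T_j$ and measures $\mu_j$. Suppose that $\varepsilon_j\to1$ and $\limsup T_j/(1-\varepsilon_j)\le\tau<\infty$. Then $\sup_{j,t}\mu_j([t,t+1])<\infty$. Along a subsequence, $f_j\to f\in\mathcal B_1$ locally uniformly and $\mu_j\to\mu$ vaguely, where either $\mu=dt$ or*

$$f(t)=-\sin(t-s),\qquad \mu=dt+\sum_{m\in\mathbb Z}\tau_m\delta_{s+2\pi m},\qquad 0\le\tau_m\le\tau.\tag{8}$$

*Proof.* Pass to a subsequence along which $f_j$ and its derivatives converge locally uniformly. Let $\rho_j=(g_j^{-1})'$. For a compact interval $I$, the number $\mu_j(I)$ is a Riemann sum of mesh $T_j$ for

$$\int_{g_j(I)}\rho_j=|I|.$$

If $1+f'>0$ on $I$, then $\rho_j$ and $\rho_j'$ are uniformly bounded on $g_j(I)$, and so $\mu_j(I)\to|I|$.

If $1+f'$ vanishes at a point $s$, then $f(t)=-\sin(t-s)$. Fix $m$. For large $j$ we have $f_j'''>0$ within distance one of $s+2\pi m$. On any interval $I$ in this range, $g_j'$ is convex, so the superlevel sets of $\rho_j$ in $g_j(I)$ are intervals.

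The length of an interval differs by at most $T_j$ from $T_j$ times the number of levels it contains. Integrating over the superlevel sets gives

$$\big|\mu_j(I)-|I|\big|\le T_j\sup\rho_j\le\frac{T_j}{1-\varepsilon_j}.$$

The measures are therefore locally bounded, and every vague limit has the stated form.

Each individual $\mu_j$ has bounded mass on unit intervals. If these bounds were not uniform, a sequence of translates would have $\mu_j([0,1])\to\infty$. This contradicts the local boundedness just proved. $\square$

**Lemma 2.** *There is an absolute constant $\theta<1$ such that, for $f\in\mathcal B_1$ and $\phi\in H_2$,*

$$\|\phi\circ g-\phi\|^2\le\theta\int\xi^2\big(1+(1-\xi^2)^2\big)|\hat\phi(\xi)|^2d\xi.$$

*Proof.* Let $\zeta$ be a sufficiently small positive multiple of a nonzero, nonnegative smooth function with compact support in $(0,1/2)$. Then

$$c=2\int\zeta-\int(\zeta+\zeta'')^2-\int\zeta^2\in(0,1/2).$$

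If $I$ is an interval with $1/2\le|I|\le1$, translate $\zeta$ into $I$. For smooth $\psi$, integration by parts gives

$$\int_I\psi=\int_I\psi\,(1-\zeta-\zeta'')+\int_I(\psi+\psi'')\,\zeta.$$

Since $\int_I[(1-\zeta-\zeta'')^2+\zeta^2]=|I|-c$, Cauchy–Schwarz gives, with $\theta=1-c$,

$$\Big|\int_I\psi\Big|^2\le\theta\int_I\big(|\psi|^2+|\psi+\psi''|^2\big).$$

For $|I|<1/2$ this inequality is immediate.

Apply it with $\psi=\phi'$ to the open interval between $t$ and $g(t)$, and integrate in $t$. Since $g$ is nondecreasing, $t<s<g(t)$ and $g(t')<s<t'$ cannot both hold. The values of $t$ whose interval contains a given $s$ therefore lie all in $[s-1,s]$ or all in $[s,s+1]$. Fubini's and Plancherel's theorems complete the proof. $\square$

We next record the Fourier representation of (5) when $f$ and $\mu$ are $2\pi$-periodic. Let $1<b<3/2$ and $v,\phi\in H_b$. For $|\omega|\le1/2$, form the vectors

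$$x_l=\hat v(\omega+l),\qquad y_l=\hat\phi(\omega+l),\qquad l\in\mathbb Z,\quad|\omega+l|\le b.$$

They have three entries if $|\omega|\le b-1$, and two otherwise. Apply Parseval's identity to the sum over $t+2\pi\mathbb Z$ and integrate over one period. This gives

$$\int v\,\overline{\phi\circ g}\,d\mu=\int_{-1/2}^{1/2}y^*L(\omega)x\,d\omega,\qquad 
L(\omega)_{lj}=\frac1{2\pi}\int_{[-\pi,\pi)}e^{i(\omega+j)t-i(\omega+l)g(t)}d\mu(t).\tag{9}$$

Suppose $f=-\sin t$. The measure $2\pi\sum\delta_{2\pi m}$ gives the all-ones matrix $E$. The measure $dt$ gives the matrix $\mathbf J(\omega)$ with entries $J_{l-j}(\omega+l)$. For two frequencies $\xi,\xi-1$ with $0\le\xi\le1$, and for the three frequencies $-1,0,1$, this matrix is respectively

$$\begin{pmatrix}J_0(\xi)&J_1(\xi)\\J_1(1-\xi)&J_0(1-\xi)\end{pmatrix},\qquad
\begin{pmatrix}J_0(1)&a&J_2(1)\\0&1&0\\J_2(1)&a&J_0(1)\end{pmatrix}.\tag{10}$$

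We use the following facts [11]: $J_0(1)+J_2(1)=2a$, $\;J_0(1)-J_2(1)=0.650\ldots$, and, for $0\le\xi\le1$, $\;0.76\le J_0(\xi)\le1$ and $0\le J_1(\xi)\le\xi/2$.

Define a weight and two mutually dual norms by

$$W(\xi)=\beta_*+a|\xi|,\qquad \|v\|_+^2=\int\frac{|\hat v|^2}{W},\qquad \|\phi\|_-^2=\int W|\hat\phi|^2.$$

**Lemma 3.** *For $0<\tau<\tau_*$ there are $b\in(1,3/2)$ and $q_1<1$ such that every limit pair $(f,\mu)$ in Lemma 1 satisfies*

$$|Q_{f,\mu}(v,\phi)|\le q_1\|v\|_+\|\phi\|_-\qquad(v,\phi\in H_b).\tag{11}$$

*Proof.* Below, $o(1)$ refers to $b\downarrow1$ and is uniform in $f$ and $\mu$.

*Step 1: $\mu=dt$.* The function $\xi(1+(1-\xi^2)^2)$ has derivative $2-6\xi^2+5\xi^4>0$ and equals one at $\xi=1$. On $[-1,1]$, the multiplier in Lemma 2 is therefore at most $|\xi|\le W(\xi)/W(1)$. Also $\|v\|^2\le W(b)\|v\|_+^2$. Hence (11) holds with constant $\sqrt\theta+o(1)$.

*Step 2: reduction of (8) to matrices.* We show that (11) holds with constant $1+o(1)$ for (8) whenever $0\le\tau_m\le\tau_*$. Translate so that $s=0$, and abbreviate $\beta=\beta_*$.

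Write $\tau_m=\pi\beta+\vartheta_m$, where $|\vartheta_m|\le\pi\beta$. Bound the terms containing $\vartheta_m$ using $|v||\phi|\le|v|^2+|\phi|^2/4$. By (9), $|Q_{f,\mu}(v,\phi)|\le\int F_\omega(x,y)\,d\omega$, where

$$F_\omega(x,y)=|y^*Gx|+\frac\beta2\Big|\sum x_l\Big|^2+\frac\beta8\Big|\sum y_l\Big|^2,\qquad G=\mathbf J(\omega)-I+\frac\beta2E.$$

Put $w_l=W(\omega+l)$, $|x|_+^2=\sum|x_l|^2/w_l$, and $|y|_-^2=\sum w_l|y_l|^2$. It suffices to prove

$$F_\omega(x,y)\le\frac{1+o(1)}2\big(|x|_+^2+|y|_-^2\big).\tag{12}$$

Indeed, we may then integrate (12) with $\|v\|_+=\|\phi\|_-=1$.

*Step 3: two frequencies.* Label the weights $w_1=W(\xi)$ and $w_2=W(1-\xi)$. They satisfy $w_1+w_2=1$ and $w_1w_2\ge\beta(1-\beta)$.

By (10), the diagonal entries of $G$ have modulus at most $0.14$. The off-diagonal entry in row $l$ lies in $[0,w_l]$, because $J_1(\xi)+\beta/2\le W(\xi)$ on $[0,1]$. The matrix $(G_{lj}\sqrt{w_j/w_l})$ thus has off-diagonal entries at most $\sqrt{w_1w_2}\le1/2$, and norm at most $0.64$. Cauchy–Schwarz gives

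$$F_\omega\le0.32\big(|x|_+^2+|y|_-^2\big)+\frac\beta2|x|_+^2+\frac{|y|_-^2}{8(1-\beta)}.$$

Both $\beta/2$ and $1/(8(1-\beta))$ are below $0.18$. This proves (12) in this case.

*Step 4: three frequencies.* Here $|\omega|\le b-1$. By continuity, it suffices to prove (12) at $\omega=0$ without the $o(1)$.

The matrix $G$ and the weights commute with the reflection $l\mapsto-l$, so odd and even vectors can be treated separately. Odd vectors have zero sum, and $G$ acts on them as the scalar $J_0(1)-J_2(1)-1\in(-1,0)$. They therefore satisfy the inequality.

For even vectors $x=(x_1,x_0,x_1)$ and $y=(y_1,y_0,y_1)$, the relation $a=1-2\beta$ gives

$$y^*Gx=\frac\beta2\,\overline{y_0}\,(x_0+2x_1)+\overline{y_1}\,\big((2-3\beta)x_0+(2-6\beta)x_1\big).$$

All coefficients are positive since $\beta<1/3$, so we may assume that the four variables are nonnegative. The difference between the two sides of (12) is then the quadratic form

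$$\begin{aligned}D={}&\frac{x_0^2}{2\beta}+\frac{x_1^2}{1-\beta}+\frac\beta2y_0^2+(1-\beta)y_1^2-\frac\beta2(x_0+2x_1)^2-\frac\beta8(y_0+2y_1)^2\\&-\frac\beta2y_0(x_0+2x_1)-y_1\big((2-3\beta)x_0+(2-6\beta)x_1\big)\end{aligned}$$

in $z=(x_0,x_1,y_0,y_1)$. Its symmetric matrix $(D_{ij})$ has nonpositive off-diagonal entries. Substitution shows that its gradient vanishes at the positive vector

$$z^*=\Big(\beta,\ \frac{1-\beta}2,\ 1,\ \frac12\Big).$$

Consequently,

$$D=\sum_{i<j}(-D_{ij})\,z_i^*z_j^*\Big(\frac{z_i}{z_i^*}-\frac{z_j}{z_j^*}\Big)^2\ge0.$$

*Step 5: a strict bound.* Let $\lambda=\tau/\tau_*<1$. A measure (8) can be written as $(1-\lambda)\,dt+\lambda\mu'$, where $\mu'$ has the same form with atoms at most $\tau_*$. Thus (11) holds with constant $(1-\lambda)\sqrt\theta+\lambda+o(1)$. This is less than one when $b$ is close to one. $\square$

We now prove the theorem. Take $b$ and $q_1$ from Lemma 3. Consider any sequence with $\varepsilon_j\to1$, $T_j\le\tau(1-\varepsilon_j)$, and $f_j\in\mathcal F_{\varepsilon_j}$, and write $Q_j=Q_{f_j,\mu_j}$. We claim that the operator norms induced by $\|\cdot\|_+$ satisfy

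$$\limsup_j\|K_{f_j}\|_+\le q_1.\tag{13}$$

Fix a real Schwartz function $\chi\in H$ with $\|\chi\|=1$, and let $0<\delta<b-1$. Put

$$\chi_s(t)=\delta^{1/2}\chi(\delta(t-s)),\qquad N_s(v)^2=\int\frac{|v(t)|^2}{1+(t-s)^2}\,dt.$$

There are $\gamma_j\to0$ such that, for all $s\in\mathbb R$ and $v,\phi\in H$,

$$|Q_j(\chi_sv,\chi_s\phi)|\le q_1\|\chi_sv\|_+\|\chi_s\phi\|_-+\gamma_jN_s(v)N_s(\phi).\tag{14}$$

Suppose otherwise. After passing to a subsequence and translating, the inequality with a fixed $\gamma>0$ in place of $\gamma_j$ fails at $s=0$ for some $v_j,\phi_j$ with $N_0(v_j)=N_0(\phi_j)=1$.

Functions in $H$ are reproduced by convolution with a fixed Schwartz function. Cauchy–Schwarz therefore gives $|v_j(t)|+|v_j'(t)|\le C(1+|t|)$, and likewise for $\phi_j$. The functions $\chi_0v_j,\chi_0\phi_j\in H_b$ are thus equicontinuous and uniformly $O((1+|t|)^{-2})$. Along a further subsequence, they converge uniformly and in $L^2$, and $(f_j,\mu_j)$ converges as in Lemma 1. The uniform mass bound in Lemma 1 controls the tails, so we may pass to the limit in $Q_j$. The result contradicts Lemma 3, which proves (14).

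We now integrate (14) in $s$. Since $|g_j(t)-t|\le1$,

$$\int\chi_s(t)^2ds=1,\qquad \int\chi_s(t)\chi_s(g_j(t))\,ds=1+O(\delta).$$

By Lemma 1 and (7), it follows that, uniformly in $j$,

$$\int Q_j(\chi_sv,\chi_s\phi)\,ds=Q_j(v,\phi)+O(\delta)\|v\|\|\phi\|.$$

Plancherel's theorem gives $\int|\widehat{\chi_sv}|^2ds=|\hat v|^2*|\hat\chi_0|^2$. Here $|\hat\chi_0|^2$ is a probability density supported in $[-\delta,\delta]$, so

$$\int\|\chi_sv\|_\pm^2\,ds\le(1+O(\delta))\|v\|_\pm^2.$$

Finally, $\int N_s(v)^2ds=\pi\|v\|^2$. Cauchy–Schwarz and duality now give $\|K_{f_j}\|_+\le q_1+O(\delta)+O(\gamma_j)$. Letting $j\to\infty$ and then $\delta\to0$ proves (13).

Fix $q_1<q_2<q<1$. Since the sequence was arbitrary, there is $\varepsilon_0<1$ such that $\|K_f\|_+\le q_2$ under the hypotheses of the theorem. By (3), $\Phi$ contracts by the factor $q$ in this norm on a ball whose radius does not depend on $f$. Returning to the $L^2$ norm costs a factor $\sqrt{W(1)/W(0)}<2$. $\square$

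## Appendix C: Proof of Theorem 2

The operator $K_f$ need not be normal, so instability at a periodic signal does not automatically persist after windowing. We transfer it using traces. For a Hilbert–Schmidt operator $K$ with eigenvalues $\lambda_i$, the theorems of Lidskii and Weyl [12] state that $\operatorname{tr}K^k=\sum\lambda_i^k$ for $k\ge2$ and that $\sum|\lambda_i|^2\le\|K\|_{(2)}^2$. Hence, if the spectral radius is at most one,

$$|\operatorname{tr}K^k|\le\|K\|_{(2)}^2\qquad(k\ge2).\tag{15}$$

Let $p(t)=-\varepsilon\sin\nu(t-s)$ with $0<\nu<1$. Fix a nonnegative Schwartz function $\psi\in H_{1-\nu}$ with integral one, and define the windowed tone

$$p_R=p\cdot(\mathbf 1_{[0,R]}*\psi).$$

This is a Schwartz function in $\mathcal F_\varepsilon$, with $\sup|p_R|<\varepsilon$ and $\|p_R\|^2\le R$.

For a signal $f$, write $\Gamma_n[f]=(t_n,g'(t_n))$. By (1) and the mean value theorem, $|\Gamma_n[f]-\Gamma_n[\tilde f]|\le C_\varepsilon(f-\tilde f)^\#(nT)$ for $f,\tilde f\in\mathcal B_\varepsilon$. The rapid decay of $\psi$ therefore gives, as $R\to\infty$ with all other parameters fixed,

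$$\sum_{nT\in[0,R)}|\Gamma_n[p_R]-\Gamma_n[p]|+\sum_{nT\notin[0,R)}|\Gamma_n[p_R]-\Gamma_n[0]|=O(1).\tag{16}$$

Now let $s=0$, $2/3<\nu<1$, and $T=2\pi/(N\nu)$ for an integer $N\ge3$. Put $\kappa=\varepsilon\nu$. Rescaling time and amplitude by $\nu$ changes the signal to $-\kappa\sin t$, the spacing to $2\pi/N$, and the reconstruction bandwidth to $b=1/\nu$. By (9), $K_p$ is unitarily equivalent to multiplication by $L(\omega)-I$, where

$$L(\omega)_{lj}=\frac1N\sum_{n\bmod N}\frac{e^{i(\omega+j)\theta_n-2\pi i(\omega+l)n/N}}{1-\kappa\cos\theta_n},\qquad \theta_n-\kappa\sin\theta_n=\frac{2\pi n}N.\tag{17}$$

These matrices are real, since $\theta_{-n}=-\theta_n$.

**Lemma 4.** *Suppose that*

*(i) whenever $L(\omega)$ is $2\times2$, its off-diagonal entries are positive;*

*(ii) whenever $L(\omega)$ is $3\times3$, the matrix $L(\omega)-I$ has exactly one eigenvalue of modulus greater than one, counted with multiplicity.*

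*Then $p_R$ is unstable for some $R$.*

*Proof.* In case (i), both eigenvalues are real. In case (ii), which occurs on an interval of positive length, the large eigenvalue is real because the matrix is real. Hence

$$m_k=\int_{-1/2}^{1/2}\operatorname{tr}\big[(L(\omega)-I)^k\big]d\omega$$

tends to infinity along even $k$.

Both $U$ and $V_p$ turn translation by $NT$ into a shift by $N$. Thus $B=V_pU^*$ is a bounded block convolution operator on $\ell^2$, with square-summable $N\times N$ blocks $B_m$. Its symbol factors as $V_p(\omega)U(\omega)^*$, where $U(\omega)^*V_p(\omega)=L(\omega)-I$. Each diagonal block of $B^k$ therefore has trace $m_k$.

Let $R=nNT$, and let $\Pi$ be the projection onto the coordinates $0,\dots,nN-1$. By dominated convergence,

$$\|\Pi B(I-\Pi)\|_{(2)}^2+\|(I-\Pi)B\Pi\|_{(2)}^2\le2\sum_m\min(|m|,n)\|B_m\|_{(2)}^2=o(n).$$

Insert $I=\Pi+(I-\Pi)$ between the factors of $\Pi B^k\Pi$. Every term other than $(\Pi B\Pi)^k$ contains both operators on the left of this display. It follows that

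$$\operatorname{tr}\big[(\Pi B)^k\big]=nm_k+o(n).$$

The trace norm of an operator is at most the sum of the norms of its rows. By (7) and (16), $\|V_{p_R}-\Pi V_p\|_{(1)}=O(1)$. For each fixed $k\ge2$, therefore,

$$\operatorname{tr}K_{p_R}^k=\operatorname{tr}\big[(V_{p_R}U^*)^k\big]=nm_k+o(n).$$

Proposition 1 gives $\|K_{p_R}\|_{(2)}^2\le Cn$. If all these operators had spectral radius at most one, (15) would give $|m_k|\le C$ for every $k\ge2$, a contradiction. Proposition 1 now applies. $\square$

We prove the theorem in four steps.

*Step 1: the unstable eigenvalue.* Suppose that $N\to\infty$ and $\varepsilon,\nu\to1$, while $N(1-\kappa)$ stays in a compact subset of $(0,1/\beta_*)$. We claim that the hypotheses of Lemma 4 eventually hold. It suffices to treat subsequences on which $N(1-\kappa)\to1/\beta$, where $\beta>\beta_*$.

The rescaled measure has an atom of mass $2\pi/(N(1-\kappa))\to2\pi\beta$ at each point of $2\pi\mathbb Z$. By Lemma 1 with $\tau=2\pi\beta$, its limit is $dt+2\pi\beta\sum\delta_{2\pi m}$. The entries (17) therefore converge to $J_{l-j}(\omega+l)+\beta$, uniformly for $|\omega|\le1/2$ and $|l|,|j|\le1$. Together with (10), this gives (i).

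The $3\times3$ case occurs only for $|\omega|\le1/\nu-1$. There $L(\omega)-I$ converges uniformly to $\mathbf J(0)-I+\beta E$. On odd vectors, this matrix has the eigenvalue $J_0(1)-J_2(1)-1\in(-1,0)$. On even vectors, in the coordinates $(x_0,x_1)$, it is

$$\begin{pmatrix}\beta&2\beta\\a+\beta&2a-1+2\beta\end{pmatrix}.$$

The characteristic polynomial is $\lambda^2-(3\beta+2a-1)\lambda-\beta$. Its values at $-1$, $0$, and $1$ are

$$2\beta+2a>0,\qquad-\beta<0,\qquad4(\beta_*-\beta)<0.$$

One root lies in $(-1,0)$ and the other exceeds one. Continuity of eigenvalues gives (ii).

*Step 2: part (a).* Choose $\beta\in(\beta_*,\tau/2\pi)$ and put

$$N=\Big\lceil\frac1{\beta(1-\varepsilon)}\Big\rceil,\qquad\nu=1-N^{-2},\qquad T=\frac{2\pi}{N\nu}.$$

As $\varepsilon\to1$, we have $N(1-\kappa)\to1/\beta$ and $T/(1-\varepsilon)\to2\pi\beta<\tau$. Step 1 proves (a).

*Step 3: part (b) for small $T$.* Given $T$, put

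$$N=\lfloor2\pi/T\rfloor+1,\qquad \nu=\frac{2\pi}{NT},\qquad\varepsilon'=1-\frac{2T}5.$$

Then

$$N(1-\varepsilon'\nu)=N-\frac{2\pi}T+\frac{4\pi}5\in\Big[\frac{4\pi}5,\ 1+\frac{4\pi}5\Big],$$

and $1+4\pi/5<3.52<1/\beta_*$. By Step 1, there is $T_0>0$ such that $\mathcal F_{\varepsilon'}$ contains an unstable signal for every $T\le T_0$. If $T\ge\frac52(1-\varepsilon)$, this class is contained in $\mathcal F_\varepsilon$.

*Step 4: part (b) for $T_0\le T\le\pi$.* All estimates below are uniform in this range. Fix a real Schwartz function $w\in H$ with $|w|\le w(0)=1$. For small $\delta>0$, let

$$f(t)=-(1-\delta)\,w(\delta t)\sin((1-\delta)t).$$

Then $f\in\mathcal F_{1-\delta}$, $\|f\|^2=O(\delta^{-1})$, $t_0=0$, and $g'(0)\le2\delta$.

Write $K_f=Y+Z$, where $Y=U^*\operatorname{diag}(1/g'(t_n)-1)\,U$ is self-adjoint. Testing $Y$ on the unit vector $\sin t/(\sqrt\pi\,t)$ gives

$$\|Y\|_{(6)}\ge\|Y\|\ge\frac{T}{2\pi\delta}-1.$$

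The function $Zv$ is obtained by applying $U^*$ to the sequence $\sqrt T\,(v(t_n)-v(nT))/g'(t_n)$. By (1), $f^2\le1-f'^2\le2g'$, so $|f|/g'\le\sqrt{2/\delta}$. Hence $\|Z\|=O(\delta^{-1/2})$ by (7).

The row estimate of Appendix A gives $\|K_f\|_{(2)}^2=O(\delta^{-3})$ and $\|Z\|_{(2)}^2=O(\delta^{-3})$. Thus

$$\|Z\|_{(6)}^6\le\|Z\|^4\|Z\|_{(2)}^2=O(\delta^{-5})=o\big(\|Y\|_{(6)}^6\big).$$

Hölder's inequality for Schatten norms now yields

$$|\operatorname{tr}K_f^6|=(1+o(1))\|Y\|_{(6)}^6\ge c\,\delta^{-6}.$$

For a sufficiently small fixed $\delta$, this violates (15) for every $T\in[T_0,\pi]$. So $f$ is unstable for all these $T$, and it belongs to $\mathcal F_\varepsilon$ whenever $\varepsilon>1-\delta$. $\square$

## Appendix D: Proof of Theorem 3

Taylor expansion about $nT$ gives

$$\frac{g'(t_n)}{\sqrt T}(V_fv)_n=-f'(t_n)v(nT)-f(t_n)v'(nT)+\sum_{k\ge2}\frac{(-f(t_n))^k}{k!}v^{(k)}(nT).$$

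By (1), the first two terms together have modulus at most $\varepsilon(|v(nT)|^2+|v'(nT)|^2)^{1/2}$. Since $U$ is an isometry and $\|v^{(k)}\|\le\|v\|$,

$$\|K_f\|\le\frac{\sqrt2\,\varepsilon+e^\varepsilon-1-\varepsilon}{1-\varepsilon}.$$

This is below $0.98$ for $\varepsilon\le3/8$, and Proposition 1 gives the first assertion.

For the second, take $N=3$ in (17) and suppose $\kappa>1/2$. Then $\theta_0=0$, $\theta_{-1}=-\theta_1$, and $\theta_1\in(2\pi/3,\pi)$, so $d=1-\kappa\cos\theta_1>1$. Every entry of $L(\omega)$ is at least

$$\frac13\Big(\frac1{1-\kappa}-\frac2d\Big)>0,$$

which gives condition (i) of Lemma 4.

The matrix $L(0)$ acts on trigonometric polynomials $v$ of degree at most one. It maps $v$ to the polynomial with values $v(\theta_n)/(1-\kappa\cos\theta_n)$ at the points $2\pi n/3$. Thus $\sin t$ and $1-\cos t$ are eigenvectors, with eigenvalues

$$\frac{2\sin\theta_1}{\sqrt3\,d}\in(0,2),\qquad\frac{2(1-\cos\theta_1)}{3d}\in(0,2).$$

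Evaluation at zero is a left eigenvector, with eigenvalue $1/(1-\kappa)>2$.

These strict inequalities hold at $\kappa=\varepsilon$. By continuity, condition (ii) holds for all $\nu<1$ sufficiently close to one. Since $T=2\pi/(3\nu)$, Lemma 4 completes the proof. $\square$

## Appendix E: Proof of Theorem 4

Choose an integer $m\ge1$ with $\nu=\pi/(mT)<1$, and let $p(t)=-\varepsilon\sin\nu(t-s)$. Bessel's solution of Kepler's equation [11, Section 17.2] gives

$$Mp(u)=\frac2\nu\sum_{k\ge1}\frac{J_k(k\varepsilon\nu)}k\sin k\nu(u-s).$$

The sequence $(-1)^nMp(nT)$ has period $2m$, and its mean is

$$c(s)=-\frac2\nu\sum_{k=m,3m,5m,\dots}\frac{J_k(k\varepsilon\nu)}k\sin k\nu s.$$

Since $J_m>0$ on $(0,m]$ [11, Section 15.3], the odd function $c$ is not identically zero. Fix $s$ with $c(s)>0$.

Let $p_R$ be the windowed tone of Appendix C. Differentiating the sinc series, using (16), and summing by parts gives

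$$(SMp_R)'(0)=-\sum_{n\ne0}\frac{(-1)^nMp_R(nT)}{nT}=-\frac{c(s)}T\log R+O(1).$$

For large $R$, the function $u+SMp_R(u)$ therefore has negative derivative at zero. It also tends to $\pm\infty$ as $u\to\pm\infty$, so it is not injective. $\square$
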